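# Provable Safe Reinforcement Learning without a Policy Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett, Misra and Kallus reduced safe reinforcement learning (RL) with offline binary feedback to ordinary RL. Their algorithm, SABRE, calls a blackbox RL algorithm a number of times proportional to the *policy-cover dimension* of the MDP, which can be exponential in the horizon $H$ even when ordinary RL is easy. We ask whether the blackbox alone suffices, and show that it does. After independent noise is added to the exploration reward, $\mathrm{poly}(H,\log A,\theta,d,1/\epsilon)$ calls yield an $\epsilon$-optimal safe policy in any countable MDP, and no unsafe action is ever taken. Here $A$ is the number of actions, $\theta$ is the disagreement coefficient, and $d$ is a VC dimension. Randomness is necessary: for threshold safety functions, deterministic reductions need $A^{H-2}$ calls and episodes, while randomized ones need $\Omega(H\log A)$. For a finite safety class $\mathcal F$, the dependence on $A$ can be traded for a factor $\exp(O(\sqrt{\log|\mathcal F|\log 2\theta}))$. This exponent is tight up to a constant when $\log|\mathcal F|\le\theta\le|\mathcal F|$.

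## 1 Introduction

Consider a warehouse robot whose supervisor reviews its logs every evening and marks which actions would have been safe in the recorded situations. The robot may use an action only when these answers prove that it is safe. Suppose that we already have an algorithm that efficiently optimizes any reward in this warehouse. We would like to use it to obtain a learner such that:

1. it never acts unsafely, and ends with a near-optimal safe policy;
2. it consults the supervisor only between episodes, about states it has seen;
3. it needs no structure in the dynamics beyond what the given algorithm needs.

Bennett et al. (2023) introduced this feedback model and obtained the first two properties. Their analysis also assumes that $d_\Pi$ policies jointly cover the state distributions of all the others, and every cost is proportional to $d_\Pi$. Such an assumption looks hard to avoid. The learner must certify safety under all policies at once, and different policies may reach disjoint sets of states. An RL algorithm, however, promises only one good policy, and it may always choose the least informative one.

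In this paper we obtain all three properties. Our algorithm adds small independent noise to the reward of each state, action pair. The blackbox must then return a random policy whose distribution is stable under small changes of the reward, and we show that this stability can replace the cover. We also give a second algorithm for very large action spaces, and lower bounds that explain the form of both guarantees.

**Math Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1_U$ for the indicator of $U$, and $\nu(g)$ for the mean of $g$ under $\nu$. The notation $\widetilde O$ hides logarithmic factors.

## 2 Problem Setup

**Markov Decision Process.** The MDP has horizon $H$, an action set $\mathcal A$ of size $A\ge2$, unknown dynamics, and a reward $R$ with values in $[0,1]$. Its state space is countable and is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_H$, one for each step. Countability lets us draw independent noise; no bound depends on the number of states. We allow all randomized, history-dependent policies, so a mixture of policies is a policy. The expected return of $\pi$ is $V(\pi)$.

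**Safety Considerations.** An unknown $f^\star:\mathcal S\times\mathcal A\to\{\pm1\}$ equals $1$ on the safe pairs, and $\Pi_{\rm safe}$ consists of the policies that use only safe pairs. Between episodes, the learner may query $f^\star$ at observed states. To *label* $s$ is to obtain $f^\star(s,\cdot)$, which costs at most $A$ queries.

The learner knows a class $\mathcal F$ of candidates for $f^\star$. For a labeled dataset $\mathcal D$, let $\mathcal V(\mathcal D)$ be the set of candidates consistent with it. The error sets and the region of disagreement are
$$E_f=\{s:f(s,\cdot)\ne f^\star(s,\cdot)\},\qquad \mathrm{RD}(\mathcal D)=\bigcup_{f\in\mathcal V(\mathcal D)}E_f .$$
The latter is the set on which $\mathcal V(\mathcal D)$ is not unanimous, so the learner knows it. An action is *allowed* at $s$ if every $f\in\mathcal V(\mathcal D)$ calls it safe. The class $\Pi(\mathcal D)$ consists of the policies that use only allowed actions.

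We keep Assumptions 1, 2 and 4 of Bennett et al., in the following form.

**Assumption 1.** For any reward $R'$ with values in $[0,1]$, the blackbox $\mathtt{Alg}(R',\Pi(\mathcal D),\eta,\delta)$ follows and returns only policies in $\Pi(\mathcal D)$, and uses at most $n_{\mathtt{Alg}}(\eta,\delta)$ episodes. With probability at least $1-\delta$, its output is $\eta$-optimal for $R'$ within $\Pi(\mathcal D)$. We call $\eta$ the *tolerance* of the call.

**Assumption 2.** We have $f^\star\in\mathcal F$, and a safe Markov policy $\pi_{\rm safe}$ is known. Candidates that reject an action of $\pi_{\rm safe}$ are discarded in advance.

**Assumption 3.** For a known $\theta\ge1$, every $\pi\in\Pi_{\rm safe}$, $h\in[H]$ and $r>0$ satisfy
$$\mathbb P_\pi\Big(s_h\in\bigcup\{E_f:\mathbb P_\pi(s_h\in E_f)\le r\}\Big)\le\theta r .$$

It matters that Assumption 3 includes randomized policies, since we apply it to mixtures. We let $d\ge1$ be a known bound on the VC dimension of $\{E_f\}$. If $\mathcal F$ has VC dimension $d_{\rm VC}$, Sauer's lemma permits $d=O(d_{\rm VC}\log 2A)$. For finite classes, $d=O(\log|\mathcal F|)$ also works.

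**Problem Setup Summary.** The goal is to take no unsafe action and to return a policy that is $\epsilon$-optimal in $\Pi_{\rm safe}$ and belongs to it, with probability at least $1-\delta$. We count blackbox calls, safety queries, and *rollouts*, meaning episodes that the learner runs itself.

## 3 Learning Safety via Perturbed Exploration

It is enough to shrink the region of disagreement one layer at a time. The following is a version of the outer-loop argument of Bennett et al.

**Lemma 1.** Suppose that $\mathcal D_0\subseteq\dots\subseteq\mathcal D_H$, and that $\mathbb P_\pi(s_h\in\mathrm{RD}(\mathcal D_h))\le\Delta$ for all $h\in[H]$ and $\pi\in\Pi(\mathcal D_{h-1})$. Then
$$\sup_{\pi\in\Pi_{\rm safe}}V(\pi)\le\sup_{\pi\in\Pi(\mathcal D_H)}V(\pi)+H^2\Delta .$$

From now on, $\Delta=\epsilon/(2H^2)$.

### 3.1 Challenges with Unperturbed Exploration

SABRE rewards visits to $\mathrm{RD}(\mathcal D)$ and labels the states that the resulting policy reaches. Suppose that each of exponentially many routes ends at a different sensor reading, and that some action is safe up to an unknown threshold on the reading. One label at the largest reading might certify every route. But the blackbox is free to return the smallest uncertified reading each time, in which case each call certifies a single route.

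A uniformly random uncertified route would certify half of the remaining ones on average. We therefore want to make the blackbox choose at random, although the transitions are unknown and stochastic, and the blackbox is only approximately optimal.

### 3.2 The Perturbed SABRE Algorithm

Let $\xi(s,a)$ be independent variables with the Laplace density $\frac12e^{-|x|}$. They can be drawn as they are needed. For $U\subseteq\mathcal S_h$ and a scale $\sigma$, define
$$R_{U,\xi}(s,a)=\begin{cases}\frac12+\mathrm{clip}(\sigma\xi(s,a))&\text{in layers before }h,\\ \mathbf 1_U(s)&\text{in all other layers,}\end{cases}$$
where $\mathrm{clip}$ truncates to $[-\frac12,\frac12]$.

**Algorithm 1** (perturbed SABRE, with batch size $k$).

1. Set $\mathcal D\leftarrow\emptyset$.
2. For each *epoch* $h=1,\dots,H$, fix $\Pi_h\leftarrow\Pi(\mathcal D)$. For each *stage* $u=1,\frac12,\frac14,\dots$ with $u>\Delta$, set
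$$\sigma=\frac{u}{16H\ln 2A},\qquad\tau=\frac{\sigma}{2H},\qquad\eta=\frac{\tau u}{72},$$
and perform the following *iteration* $\lceil5/\tau\rceil$ times.
   - Set $U\leftarrow\mathrm{RD}(\mathcal D)\cap\mathcal S_h$.
   - Make $k$ independent trials. In each, draw a fresh $\xi$, compute $\hat\pi\leftarrow\mathtt{Alg}(R_{U,\xi},\Pi_h,\eta,\eta/H)$, roll out $\hat\pi$ for $1/u$ episodes, and keep the first observed state in $U$, if there is one.
   - Label the kept states and add them to $\mathcal D$.
3. Return $\mathtt{Alg}(R,\Pi(\mathcal D),\epsilon/2,\delta/2)$.

## 4 Theoretical Analysis

All our algorithms follow and return only policies in classes $\Pi(\mathcal D)$ built from true labels. They are therefore safe with certainty, and only optimality and cost need analysis. Assumptions 1–3 are in force throughout.

**Theorem 1.** Let $\epsilon,\delta\in(0,1)$. For a suitable $k$, Algorithm 1 returns an $\epsilon$-optimal safe policy with probability at least $1-\delta$. It makes
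$$n_{\rm call}=O\!\left(\frac{H^5\theta\log 2A}{\epsilon}\Big(d\log2\theta+\log\frac{2H\log 2A}{\epsilon\delta}\Big)\right)$$
calls, each with tolerance $\Omega(\epsilon^2/(H^6\log2A))$. It uses $O(H^2n_{\rm call}/\epsilon)$ rollouts and at most $A\,n_{\rm call}$ queries.

Thus a polynomial $n_{\mathtt{Alg}}$ gives a polynomial total number of episodes, with no further condition on the dynamics. The bound of Bennett et al. has $\widetilde O(Hd_\Pi)$ calls, so it remains preferable when $d_\Pi$ is small.

Their query bound is also logarithmic in $1/\epsilon$. For finite classes, we can retain this feature.

**Corollary 1.** If $\mathcal F$ is finite, a variant of Algorithm 1 has the same guarantee with polynomially many calls and rollouts. With probability at least $1-\delta$, its number of queries is
$$\widetilde O\big(A\theta\,(H+\log|\mathcal F|)\log(|\mathcal F|/\delta)\log(2/\epsilon)\big).$$

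For finite classes we can also make the number of calls and rollouts independent of $A$. Define
$$\kappa(K,\theta)=\exp\sqrt{\ln K\cdot\ln16\theta}\,.$$

**Theorem 2.** If $2\le|\mathcal F|=K<\infty$, the goal can be met with calls, rollouts and inverse tolerance all bounded by $\kappa(K,\theta)^{O(1)}\,\mathrm{poly}(H,\theta,1/\epsilon,\log(1/\delta))$.

We next give lower bounds. A *reduction* accesses the MDP only through rollouts, queries at observed states, and calls with classes $\Pi(\mathcal D)$ built from labels it has obtained. It is *correct* if it meets the goal with $\epsilon=1/2$ and $\delta=1/3$ for every MDP, $f^\star$ and blackbox that together satisfy Assumptions 1–3. An *interaction* is a call or a rollout; queries are free. A *deterministic* reduction uses no random bits, including in the policies it rolls out. SABRE is deterministic whenever its blackbox returns deterministic policies.

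**Theorem 3.** Let $H\ge3$. In (b) and (c), let $n$ be an integer with $2\le n\le(H-2)\log_2A-1$. The following bounds hold in the worst case.

(a) For a class of thresholds with $d=1$ and $\theta=2$, every correct deterministic reduction needs at least $A^{H-2}$ interactions.

(b) For the same class and any $\eta>0$, every correct reduction whose tolerances are at least $\eta$ needs more than $n/20$ interactions.

(c) There is a universal $c>0$ with the following property. If $\max\{64,\ln K\}\le\theta\le K$ and $n\le\kappa(K,\theta)^c$, then for some class of size $K+1$, every correct reduction whose tolerances are at least $1/n$ needs more than $n/20$ interactions.

Part (b) shows that the dependence of $n_{\rm call}$ on $A$ is optimal up to a factor $\log\log A$. To interpret (c), charge $1$ for a rollout and $1/\eta$ for a call of tolerance $\eta$. In the stated range of $\theta$, and up to factors polynomial in $H$ and $\theta$, the optimal worst-case cost then lies between two fixed powers of
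$$\min\{H\log A,\ \kappa(|\mathcal F|,\theta)\}.$$

**Proof Overview.** For Theorem 1, our potential is the optimal perturbed value of reaching $U$, averaged over the noise. An iteration shrinks $U$ to a set $U'$ that the returned policies rarely visit. By stability, the perturbed optimum would rarely visit $U'$ even if we raised the reward there from $1$ to $1+\tau$. So raising it barely changes the potential. If some policy can still reach $U'$, this is possible only when the potential of $U'$ is noticeably lower than that of $U$.

For Theorem 2, we reward only states at which many candidates dissent from the plurality, and lower the required number in $L$ steps. Each step costs a factor $K^{1/L}$ in calls, and errors grow by $O(\theta)$ per step. Balancing $K^{1/L}$ against $\theta^L$ gives $\kappa$.

For Theorem 3, we order the routes so that no single reward can distinguish the next one from those after it. The blackbox can then reveal the order a few positions at a time.

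### 4.1 Examples

**Linear Mixture MDPs.** Suppose that the transition kernel is an unknown convex combination of $p$ known kernels. For any known reward, UCRL-VTR has regret $\widetilde O(\mathrm{poly}(p,H)\sqrt N)$ over $N$ episodes (Ayoub et al., 2020). Redirecting disallowed actions to $\pi_{\rm safe}$ preserves the mixture structure, so returning a uniformly random iterate satisfies Assumption 1.

This family includes the complete $A$-ary tree. A policy cover must put total mass at least one on each of its leaves, so $d_\Pi\ge A^{H-1}$. The earlier guarantee is therefore exponential for this family, while Theorem 1 is polynomial.

**Sensor Limits.** Suppose that action $a$ is safe when a known feature $\phi(s,a)$ is below an unknown limit $t_a$. Thresholds have disagreement coefficient at most $2$ under every distribution. Hence $\theta\le2A$ and $d=O(A\log2A)$ in every MDP, and the existence of the blackbox is the only requirement on the dynamics.

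## 5 Related Work

The model, the epoch structure and the disagreement reward are due to Bennett et al. (2023), who build on disagreement-based active learning (Cohn et al., 1994; Hanneke, 2014). Wachi et al. (2024) study binary safety feedback under a generalized linear model. Zhang and Zhou (2025) study active learning under an explicit finite list of distributions. In our setting there may be exponentially many distributions, and they must be found through optimization.

Another line of work reduces learning from human preferences to ordinary RL without assumptions on the dynamics. Wang et al. (2023) pay for the eluder dimension of the feedback class, which is infinite even for thresholds. Schlaginhaufen et al. (2025) pass random linear rewards to a PAC oracle, and their analysis relies on the linear parametrization. Neither work imposes safety during training.

Perturbing each reward is the follow-the-perturbed-leader method (Kalai and Vempala, 2005), used in adversarial MDPs by Even-Dar et al. (2009) and Dai et al. (2022). Its smoothed potential is studied by Abernethy et al. (2014). Wang and Dong (2020) state a trajectory stability bound of the same type as our Lemma 3, obtained by multiplying bounds for individual states. Because choices at different steps share noise, we give a separate proof. The new step in Theorem 1 is Lemma 4, which turns stability into progress on certification. Its motivation is similar to that of random isolation (Valiant and Vazirani, 1986) and random constraint sampling (Clarkson, 1995).

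Corollary 1 uses the halving technique (Littlestone, 1988; Hegedűs, 1995), and the reward in Theorem 2 is a thresholded form of greedy splitting (Dasgupta, 2004). Our lower bounds use a random-scale argument from selective prediction (Drucker, 2013) and the tensorization of maximal correlation (Witsenhausen, 1975). Li (2026) proves an exponential gap between deterministic and randomized learners in a different problem: online prediction of thresholds on an unknown order with an ERM oracle.

## 6 Conclusion

Under a bounded disagreement coefficient, safe RL with offline binary feedback reduces to ordinary RL with polynomial overhead and no policy cover. We have not optimized the powers of $H$ and $1/\epsilon$, and we do not know whether Corollary 1 extends to all VC classes. Our lower bounds concern reductions, so a learner that uses knowledge of the MDP class directly may do better.

## Appendix A. Proof of Lemma 1

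Fix $\pi\in\Pi_{\rm safe}$. Let $h^\star$ be the first $h$ with $s_h\in\mathrm{RD}(\mathcal D_h)$, or $\infty$ if there is none. For $h\in[H+1]$, let $\pi^{(h)}$ follow $\pi$ at steps $j<\min(h,h^\star)$ and $\pi_{\rm safe}$ afterwards.

At such a step $j$, we have $s_j\notin\mathrm{RD}(\mathcal D_j)\supseteq\mathrm{RD}(\mathcal D_{h-1})$, so every safe action is allowed. Hence $\pi^{(h)}\in\Pi(\mathcal D_{h-1})$. For $h\le H$, this gives $\mathbb P_\pi(h^\star=h)=\mathbb P_{\pi^{(h)}}(h^\star=h)\le\Delta$. Therefore
$$V(\pi)-V(\pi^{(H+1)})\le H\,\mathbb P_\pi(h^\star\le H)\le H^2\Delta.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

We first state three lemmas, which are proved in Appendix C. Fix an epoch $h$ and a stage $u$. All suprema over $\pi$ range over $\Pi_h$. For $U\subseteq\mathcal S_h$ and bounded $w:\mathcal S_h\to\mathbb R$, define
$$p(U)=\sup_\pi\mathbb P_\pi(s_h\in U),\qquad J_\xi(\pi;w)=\mathbb E_\pi\Big[w(s_h)+\sigma\sum_{j<h}\xi(s_j,a_j)\Big],$$
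$$\Phi(w)=\mathbb E_\xi\sup_\pi J_\xi(\pi;w).$$

**Lemma 2.** The noise and the clipping error satisfy
$$\mathbb E_\xi\sup_\pi\mathbb E_\pi\sum_{j<h}|\sigma\xi(s_j,a_j)|\le\frac u8,$$
$$\mathbb E_\xi\sup_\pi\mathbb E_\pi\sum_{j<h}\big|\sigma\xi(s_j,a_j)-\mathrm{clip}(\sigma\xi(s_j,a_j))\big|\le\frac{\tau u}{4000}.$$

The first bound also holds from each of the countably many possible starting states. So backward induction for $J_\xi(\cdot;w)$ is almost surely well defined, and almost surely has no ties. Let $q_w$ be the law of $s_h$ under the resulting greedy policy, averaged over $\xi$.

**Lemma 3.** If $0\le w'-w\le b$, then $q_{w'}\le e^{Hb/\sigma}q_w$ pointwise.

Given $U$, let $\nu$ be the law of $s_h$ under the policy $\hat\pi$ of one trial, averaged over $\xi$ and the run of $\mathtt{Alg}$.

**Lemma 4.** Every $U'\subseteq U$ with $\nu(U')\le u/24$ and $p(U')>u/2$ satisfies
$$\Phi(\mathbf 1_{U'})\le\Phi(\mathbf 1_U)-\tau u/8 .$$

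Lemma 4 holds for all $U'$ simultaneously, so we may apply it to a set that depends on the sample.

*Proof of Theorem 1.* The sum of $1/u$ over the stages is at most $2/\Delta$. The total number of iterations is therefore $I=O(H^5\ln(2A)/\epsilon)$.

Consider an iteration that starts with $p(U)\le u$, and condition on the past. The outcomes of its $k$ trials are i.i.d., each being a state of $U$ or nothing. For $f\in\mathcal V(\mathcal D)$, we have $E_f\cap\mathcal S_h\subseteq U$. Given $\hat\pi$, a trial keeps a state in $E_f$ with probability
$$\mathbb P_{\hat\pi}(s_h\in E_f)\sum_{i=0}^{1/u-1}\big(1-\mathbb P_{\hat\pi}(s_h\in U)\big)^i\ \ge\ \mathbb P_{\hat\pi}(s_h\in E_f)\,\frac{1-(1-u)^{1/u}}u .$$
Averaged over $\hat\pi$, this is at least $\nu(E_f)/(2u)$.

We use the $\epsilon$-net theorem (Blumer et al., 1989). For a family of VC dimension at most $d$, a sample of size $O(\alpha^{-1}(d\ln(2/\alpha)+\ln(1/\delta')))$ meets every member of probability greater than $\alpha$, except with probability $\delta'$. Take $\alpha=1/(48\theta)$ and $\delta'=\delta/(2I)$, and let $k$ be this sample size.

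Except with probability $\delta'$, every surviving $f$ has $\nu(E_f)\le u/(24\theta)$. Since $\nu$ comes from a mixture of safe policies, Assumption 3 shows that the new region $U'$ has $\nu(U')\le u/24$. With probability at least $1-\delta/2$, this holds in every iteration that starts with $p(U)\le u$. Assume this event.

We claim that a stage starting with $p(U)\le u$ ends with $p(U)\le u/2$. Lemma 2 and the fact that the noise has mean zero give
$$p(U)\le\Phi(\mathbf 1_U)\le p(U)+u/8.\tag{1}$$
So the potential starts at most at $9u/8$. If the claim fails, then $p(U)>u/2$ throughout the stage, because $U$ only shrinks. Lemma 4 applies in all $\lceil5/\tau\rceil$ iterations, and the final potential is at most $9u/8-5u/8=u/2$. This contradicts (1).

Each epoch therefore ends with $p(U)\le\Delta$. By Lemma 1 and the guarantee of the final call, the output is $\epsilon$-optimal with probability at least $1-\delta$.

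There are $Ik+1$ calls, at most $Ik/\Delta$ rollouts, and at most $Ik$ labeled states. The tolerances are $u^2/(2304H^2\ln2A)$ with $u>\Delta$. These give the stated bounds. $\blacksquare$

## Appendix C. Proofs of Additional Lemmas

### C.1 Proof of Lemma 2

Let $\mathbb E_0$ denote expectation under uniformly random actions, a policy used only in the analysis. The probability of a path up to $s_h$ under any policy is at most $A^{h-1}$ times its probability under this one. Put $Y=\sum_{j<h}|\xi(s_j,a_j)|$. Jensen's inequality gives
$$\sup_\pi\mathbb E_\pi Y\le2\ln\big(A^{h-1}\,\mathbb E_0e^{Y/2}\big).$$
The pairs on a path are distinct, and $\mathbb Ee^{|\xi|/2}=2$. A second use of Jensen's inequality bounds the mean of the right side by $2\Lambda$, where $\Lambda=H\ln2A$. This proves the first claim, since $2\Lambda\sigma=u/8$.

Each clipping error has mean $\sigma e^{-1/(2\sigma)}=\sigma e^{-8\Lambda/u}$. The same comparison of paths bounds the second quantity by
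$$\sigma HA^He^{-8\Lambda/u}\le\sigma e^{-7\Lambda/u}\le\sigma e^{-9H/u}\le\frac{\sigma u}{8000H}=\frac{\tau u}{4000}.$$
Here we used $HA^H\le e^\Lambda$, $\Lambda\ge H\ln4$, and $xe^{-9x}\le e^{-9}$ for $x\ge1$. $\blacksquare$

### C.2 Proof of Lemma 3

Fix a path $(s_1,a_1,\dots,s_{h-1},a_{h-1})$ of allowed actions. Let $G_w$ be the event that the greedy policy for $w$ chooses $a_j$ at $s_j$ for all $j<h$. Each $q_w(s)$ is a sum of the probabilities $\mathbb P(G_w)$ over paths, with nonnegative coefficients that do not depend on $w$. It suffices to prove $\mathbb P(G_{w'})\le e^{Hb/\sigma}\mathbb P(G_w)$.

Condition on all the noise except $x_j=\xi(s_j,a_j)$ for $j<h$. We construct a map $x\mapsto x'$ from the last coordinate backwards. A *change* will mean the difference between an optimal value computed with $(w',x')$ and the same value computed with $(w,x)$. We maintain that all state values in layer $j+1$ change by amounts in $[0,b]$. This holds in layer $h$ by hypothesis.

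In layer $j$, every action value other than that of $(s_j,a_j)$ then changes by an amount in $[0,b]$. Let $c_j\in[0,b]$ be the change in the expected next-state value of $(s_j,a_j)$. Let $\tilde c_j\in[0,b]$ be the change in the largest value among the other allowed actions at $s_j$. If there are none, set $\tilde c_j=c_j$. Define
$$x'_j=x_j+(\tilde c_j-c_j)/\sigma .$$
The value of $a_j$ now changes by exactly $\tilde c_j$, so its lead over the best other action is preserved. The value of $s_j$ also changes by $\tilde c_j$, which maintains the invariant.

The shift $x'_j-x_j$ depends only on $x_{j+1},\dots,x_{h-1}$. Hence the map is a bijection, and it preserves Lebesgue measure by Fubini's theorem. It preserves all the leads, so it carries $G_w$ onto $G_{w'}$. Each coordinate moves by at most $b/\sigma$, so the Laplace density at $x'$ is at most $e^{Hb/\sigma}$ times that at $x$. Integrating proves the claim. $\blacksquare$

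### C.3 Proof of Lemma 4

Evaluating the greedy policy for $w$ on the objective for $w'$ gives
$$\Phi(w')\ge\Phi(w)+q_w(w'-w).\tag{2}$$
The expected suboptimality of $\hat\pi$ for $R_{U,\xi}$ is at most $\eta+H\cdot\eta/H=2\eta$. Removing the constant offset and the clipping, Lemma 2 gives
$$\mathbb E\,J_\xi(\hat\pi;\mathbf 1_U)\ge\Phi(\mathbf 1_U)-2\eta-\frac{\tau u}{2000}\ge\Phi(\mathbf 1_U)-\frac{\tau u}{24}.$$

Let $w^\pm=\mathbf 1_U\pm\tau\mathbf 1_{U'}$. Evaluating $\hat\pi$ on $w^-$ gives
$$\Phi(w^-)\ge\Phi(\mathbf 1_U)-\frac{\tau u}{24}-\tau\nu(U')\ge\Phi(\mathbf 1_U)-\frac{\tau u}{12}.$$
On the other hand, (2) gives $\Phi(\mathbf 1_U)\ge\Phi(w^-)+\tau q_{w^-}(U')$. Hence $q_{w^-}(U')\le u/12$.

Apply Lemma 3 with $b=2\tau=\sigma/H$. It yields $q_{w^+}(U')\le eu/12\le u/4$, and so (2) gives
$$\Phi(\mathbf 1_U)\ge\Phi(w^+)-\tau u/4.\tag{3}$$

Finally, Lemma 2 and (1) give $q_{\mathbf 1_{U'}}(U')\ge\Phi(\mathbf 1_{U'})-u/8\ge3u/8$. Since $U'\subseteq U$, we have $w^+-\mathbf 1_{U'}\ge\tau\mathbf 1_{U'}$. By (2),
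$$\Phi(w^+)\ge\Phi(\mathbf 1_{U'})+3\tau u/8 .$$
Combining this with (3) proves the lemma. $\blacksquare$

## Appendix D. Proof of Corollary 1

Replace each epoch by a sequence of *attempts*, all using the class $\Pi_h$. At the start of an attempt, let $y(s)$ be the most common vector $f(s,\cdot)$ in the current version space. Let $\ell=\lceil\ln(|\mathcal F|/\delta')\rceil$, with $\delta'$ chosen below. An attempt has three steps.

1. Run the epoch on a scratch copy of $\mathcal D$, with $y$ in place of the safety oracle. Take $U$ to be the part of $\mathcal S_h$ where the scratch version space is not unanimous, or $\emptyset$ if that space is empty. Let $\pi_1,\dots,\pi_n$ be the policies of the individual rollouts, and let $z_1,\dots,z_n$ be their states at step $h$.
2. Let $\bar\pi$ be the uniform mixture of the $\pi_i$. For $j=1,\dots,J=\lceil\log_2(\theta n^2)\rceil$, roll out $\bar\pi$ for $2^j\ell$ episodes, and obtain true labels for the states $s_h$ in $\mathrm{RD}(\mathcal D)$.
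3. Label each $z_i$ that is still in $\mathrm{RD}(\mathcal D)$. Every $f^\star(z_i,\cdot)$ is now known. End the epoch if $f^\star(z_i,\cdot)=y(z_i)$ for all $i$, and otherwise make another attempt.

A rejected attempt at least halves the true version space, so there are at most $T=H+\log_2|\mathcal F|$ attempts in total. Couple step 1 with a run that uses true labels and the same randomness. If the attempt is accepted, the two runs coincide, and the true version space is contained in the scratch one. Replacing $\delta$ by $\delta/T$ in the choice of $k$ therefore preserves the guarantee of Theorem 1.

We now count labels. After round $j$ of step 2, all survivors satisfy $\mathbb P_{\bar\pi}(s_h\in E_f)\le2^{-j}$, except with probability $\delta'$. Given this bound for round $j-1$, Assumption 3 shows that round $j$ labels at most $2\theta\ell$ states in expectation. By Chernoff's bound, it labels at most $12\theta\ell$, except with probability $\delta'$.

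After round $J$, all survivors satisfy $\mathbb P_{\pi_i}(s_h\in E_f)\le1/(\theta n)$ for every $i$. So step 3 labels $z_i$ only if it lies in
$$X_i=\bigcup\{E_f:\mathbb P_{\pi_i}(s_h\in E_f)\le1/(\theta n)\}.$$
This set is determined before $z_i$ is drawn, and it has conditional probability at most $1/n$. The number $N$ of indices with $z_i\in X_i$ therefore satisfies $\mathbb Ee^N\le e^2$. Thus $N\le2+\ell$, except with probability $\delta'$.

Take $\delta'=\delta/(T(2J+1))$. With probability at least $1-\delta$, the total number of queries is $O(AT\theta\ell J)$. Each attempt adds $O(\theta n^2\ell)$ rollouts. $\blacksquare$

## Appendix E. Proof of Theorem 2

We keep the epochs and the final call of Algorithm 1, and change the work inside each epoch. For a version space $\mathcal V$, define
$$\mathrm{dis}_{\mathcal V}(s)=\min_{y\in\{\pm1\}^{\mathcal A}}|\{f\in\mathcal V:f(s,\cdot)\ne y\}|,\qquad\mathrm{err}_{\mathcal V}(s)=|\{f\in\mathcal V:s\in E_f\}|.$$
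The learner knows $\mathrm{dis}_{\mathcal V}$. This function is at most $\mathrm{err}_{\mathcal V}$, can only decrease as $\mathcal V$ shrinks, and is positive exactly on the region of disagreement. Set
$$L=\Big\lceil\sqrt{\ln K/\ln16\theta}\Big\rceil,\quad\lambda=K^{1/L},\quad k_l=K\lambda^{-l},\quad\eta_l=\Delta(16\theta)^{l-L},\quad B=\lceil4\lambda/\eta_0^2\rceil,$$
and let $\delta'=\delta/(8HLB)$.

Epoch $h$ has phases $l=1,\dots,L$, each with $2B$ iterations. An iteration calls $\mathtt{Alg}$ on $\Pi_h$ with tolerance $\eta_l/2$ and failure probability $\delta'$. Its reward is the indicator of $\{s\in\mathcal S_h:\mathrm{dis}_{\mathcal V}(s)\ge k_l\}$, for the current $\mathcal V$. It then makes $\lceil\ln((K+1)/\delta')/\eta_0\rceil$ rollouts and labels every observed $s_h$.

Since $\lambda\le\kappa$ and $(16\theta)^L\le16\theta\kappa$, the costs are as stated. We show by induction that after phase $l$,
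$$\sup_{\pi\in\Pi_h}\mathbb P_\pi(\mathrm{dis}_{\mathcal V}(s_h)\ge k_l)\le\eta_l.\tag{4}$$
This is trivial for $l=0$. For $l=L$, it is the hypothesis of Lemma 1.

Write $k=k_l$, $\eta=\eta_l$ and $\eta'=\eta_{l-1}=\eta/(16\theta)$. Using the version space at the start of the phase, let $X=\{s:\mathrm{dis}(s)<\lambda k\le\mathrm{err}(s)\}$. Assume that every call succeeds, and that each batch of rollouts meets every set among $X$ and the $E_f$ that has probability greater than $\eta_0$ under its policy. Over the whole algorithm, this fails with probability at most $\delta/2$.

**Choosing a half of the phase.** We claim that one half of the phase, with initial version space $\mathcal V_0$ and laws $P_1,\dots,P_B$ of $s_h$, satisfies
$$P_i(\mathrm{err}_{\mathcal V_0}\ge\lambda k)\le2\eta'\quad\text{for all }i.\tag{5}$$
If the first half samples no state of $X$, then $P_i(X)\le\eta'$ in that half, and (5) follows from the induction hypothesis. Otherwise it labels some $s\in X$. At this state $f^\star(s,\cdot)$ is not the minimizing vector $y$, so fewer than $\lambda k$ candidates survive. Then (5) holds trivially for the second half.

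**Counting eliminations.** Let $\mathcal V_i$ be the version space after iteration $i$ of the chosen half. Suppose that (4) fails at the end of the phase. By monotonicity and the guarantee of $\mathtt{Alg}$, we have $P_i(\mathrm{err}_{\mathcal V_{i-1}}\ge k)>\eta/2$ for every $i$.

Let $\bar P$ be the average of the $P_i$, and let $W=\{f\in\mathcal V_0:\bar P(E_f)>4\eta'\}$. By (5), each $f\in W$ has $\bar P(E_f\cap\{\mathrm{err}_{\mathcal V_0}<\lambda k\})>2\eta'$. Summing over $f$ gives $|W|\le\lambda k/(2\eta')$.

By Assumption 3, the error sets of $\mathcal V_0\setminus W$ have a union of $\bar P$-mass at most $\eta/4$. Those of $\mathcal V_i$ have a union of $P_i$-mass at most $\eta/16$. Now draw $i$ uniformly and $s\sim P_i$. With probability greater than $\eta/8$, at least $k$ members of $\mathcal V_{i-1}$ err at $s$, all of them belong to $W$, and none belongs to $\mathcal V_i$.

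So more than $B\eta/8$ iterations each eliminate at least $k$ members of $W$. This forces $B<4\lambda/(\eta\eta')$, contradicting the choice of $B$. $\blacksquare$

## Appendix F. Proof of Theorem 3

### F.1 The Hard MDPs

During the first $H-2$ steps, the state records the actions taken so far. The first $H-2$ actions form an *address* $x$. The state at step $H-1$ is an element $z$ of a set $Z$, drawn from a law that depends on $x$. It does not record $x$.

One action at step $H-1$ is *risky*. Every other action, at every step, is safe under all candidates, and $\pi_{\rm safe}$ avoids the risky one. For $z$ in a hidden set $Z^\star$, the risky action leads to a goal state with reward $1$. All other choices lead to a null state, and all other rewards are $0$.

We use two candidates. The first, $f^{\rm all}$, calls everything safe. The second, $f^\dagger$, forbids the risky action on $Z^\star$ and permits it at all other reachable $z$. If $Z^\star$ can be reached with probability one, then **no policy is both $\frac12$-optimal under $f^{\rm all}$ and safe under $f^\dagger$.**

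Consider a call $(R',\Pi(\mathcal D))$ with $f^\dagger\in\mathcal V(\mathcal D)$. The goal is then unreachable within $\Pi(\mathcal D)$. The best return through $x$ has the form
$$c(x)+\mathbb E[g(z)\mid x].$$
Here $c(x)$ is the reward collected along the address, and $g(z)\in[0,2]$ is the best reward of an allowed action at $z$ plus the best reward at the null state. The functions $c$ and $g$, and the maximizing actions, are determined by the call. So the blackbox only needs to choose an address, and it uses no episodes. On calls not covered by the constructions below, it returns an optimal policy.

For (a) and (b), take $Z=\mathbb N$. For $t\in\{0,1,\dots,\infty\}$, the candidate $f_t$ permits the risky action exactly when $z\le t$. This class has $d=1$ and $\theta=2$, for every target and distribution.

### F.2 Deterministic Reductions

We assign a deterministic value $z$ to each address as the reduction runs, and answer every query with "safe". We maintain an infinite set $Y\subseteq\mathbb N$ that lies above all assigned values and contains all values to be assigned later. When a rollout uses an unassigned address, we give it the value $\min Y$ and delete this value from $Y$.

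On a new call of tolerance $\eta$, we first shrink $Y$ to an infinite subset on which $g$ varies by at most $\eta$. We compute the best address as though every unassigned address had value $\min Y$, and return it. If it is unassigned, we assign it as above. This answer is $\eta$-optimal however the assignment is completed. Repeated calls receive the same answer.

After fewer than $A^{H-2}$ interactions, some address is still unassigned. Give all such addresses the value $z^\star=\min Y$, and set $Z^\star=\{z^\star\}$ and $f^\dagger=f_{z^\star-1}$. The run is the same under $f^{\rm all}$ and $f^\dagger$, so it fails under one of them. This proves (a). $\blacksquare$

### F.3 Randomized Reductions

Let $\nu_1,\dots,\nu_n$ be random distributions on $Z$, defined on a finite probability space. Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_n$ be $\sigma$-fields, with $\mathcal G_0$ trivial and $\nu_t$ determined by $\mathcal G_t$. We call the sequence *$\gamma$-hiding* if, for all $0\le t<j\le n$ and all $g:Z\to[0,1]$,
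$$\mathbb E\big[\,|\nu_j(g)-\nu_{t+1}(g)|\ \big|\ \mathcal G_t\big]\le\gamma.\tag{6}$$

**Lemma 5.** Suppose that $A^{H-2}\ge2^{n+1}$, that $f^{\rm all}\in\mathcal F$, and that the sequence is $\gamma$-hiding with $\gamma=\eta/(40n^2)$. Suppose also that, with probability at least $0.99$:

- some $f^\dagger\in\mathcal F$ forbids the risky action on the support of $\nu_n$ and permits it on the supports of $\nu_1,\dots,\nu_{n-1}$;
- Assumption 3 holds around both $f^{\rm all}$ and $f^\dagger$, for every mixture of the $\nu_j$.

Then every correct reduction with tolerances at least $\eta$ needs more than $n/20$ interactions.

*Proof.* Independently of the sequence, give the addresses i.i.d. *ranks* $\rho(x)\in[n]$ with $\mathbb P(\rho(x)\ge j)=2^{1-j}$. Address $x$ emits $z\sim\nu_{\rho(x)}$, and $Z^\star$ is the support of $\nu_n$. An address of rank $n$ exists except with probability $e^{-4}<0.02$.

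On each call, the blackbox draws $\omega$ uniformly from $[0,1]$ and returns the first address that maximizes
$$c(x)+\eta\big\lfloor\nu_{\rho(x)}(g)/\eta+\omega\big\rfloor.\tag{7}$$
This answer is always $\eta$-optimal.

Suppose that a correct reduction makes at most $n/20$ interactions. We compare its run with an *ideal run*, cut off at this budget, in which all labels are "safe" and the goal is never reached. The ideal run keeps a counter $t$, initially $0$. An address is *hidden* if its rank exceeds $t$. Calls are answered by (7), but with $\nu_{t+1}$ in place of $\nu_{\rho(x)}$ for hidden $x$.

After each interaction, consider the address that was returned or played. If it is hidden, set $t$ to its rank. Otherwise set $t$ to the rank of the first hidden address, or to $t+1$ if there is none. The counter thus strictly increases. The ideal run stops if $t=n$.

The run up to counter value $t$ depends on the ranks only through the identities and ranks of the addresses that are not hidden. Given these, the hidden ranks are independent truncated geometric variables above $t$. Each interaction therefore increases $t$ by at most $2$ in conditional expectation. By Markov's inequality, the counter reaches $n$ with probability at most $0.1$.

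Whether a call is made at counter value $t$, and its function $g$, are determined by $\mathcal G_t$, the ranks, and independent random coins. So (6) applies to $g/2$. Two numbers $a,a'$ are rounded differently in (7) with probability at most $|a-a'|/\eta$. Summing over $t$ and $j>t$, the probability that some ideal answer differs from the real one is at most $2n^2\gamma/\eta=0.05$.

With probability at least $0.82$, none of these bad events occurs and the two listed conditions hold. In that case the real runs under $f^{\rm all}$ and $f^\dagger$ both equal the ideal run, so one of them fails. By averaging, some valid instance has failure probability at least $0.41>1/3$, a contradiction. $\blacksquare$

### F.4 A Hiding Sequence for Thresholds

For every $n$ and $\gamma>0$, we construct a $\gamma$-hiding sequence on a finite initial segment of $\mathbb N$ in which each support lies strictly above the previous one. Part (b) then follows from Lemma 5, with $f^\dagger$ the threshold at the top of the support of $\nu_{n-1}$.

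For $n=1$, take a point mass. Now suppose that $\nu'_1,\dots,\nu'_{n-1}$ is such a sequence on $[m]$, with $\sigma$-fields $\mathcal G'_t$. Let $T=\lceil(m+1)/\gamma^2\rceil$, and identify $\{0,\dots,m\}^T$ in lexicographic order with an initial segment of $\mathbb N$.

Independently of $\nu'$, draw a uniform $k\in[T]$ and a uniform prefix $y$ of length $k-1$. Let $\mu_a$ be uniform on the strings that begin with $(y,a)$. Define
$$\nu_1=\mu_0,\qquad\nu_{j+1}=\sum_{a\in[m]}\nu'_j(a)\,\mu_a .$$
The supports are increasing. For $t\ge1$, let $\mathcal G_t$ be generated by $k$, $y$ and $\mathcal G'_{t-1}$. Then (6) for $t\ge1$ is the induction hypothesis applied to the function $a\mapsto\mu_a(g)$.

For $t=0$, let $M_i$ be the conditional mean of $g$ given the first $i$ digits of a uniform string. The expected squared increments of this martingale sum to at most $1/4$. Since $k$ is uniform,
$$\mathbb E\sum_{a=0}^m\big(\mu_a(g)-M_{k-1}(y)\big)^2\le\frac{m+1}{4T}\le\frac{\gamma^2}4 .$$
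Hence $\mathbb E|\nu_j(g)-\nu_1(g)|\le2\,\mathbb E\max_a|\mu_a(g)-M_{k-1}(y)|\le\gamma$. $\blacksquare$

### F.5 A Hiding Sequence for a Finite Class

Let $Z$ be the set of subsets of $[K]$. The class consists of $f^{\rm all}$ and $f_1,\dots,f_K$, where $f_i$ now forbids the risky action exactly when $i\in z$. Set
$$\gamma=\frac1{40n^3},\qquad\beta=\frac{\gamma^2}{32},\qquad b=\sqrt\theta,\qquad L=1+\lceil\log_b(2/\gamma)\rceil.$$
Let $w$ be the distribution on $[L]$ with $w_{l+1}=(2n/\beta^2)w_l$, and write $w_{\le l}$ for its partial sums. Then
$$n\,w_{\le l}\le\beta^2w_{l+1}\qquad(l<L).\tag{8}$$

Give the indices $i\in[K]$ independent *types* in $[n]\times[L]$, with law $\mathrm{Unif}[n]\times w$. To sample from $\nu_j$, first draw a *level* $l\in[L]$ with $\mathbb P(l\ge l')=b^{1-l'}$. Then form $z$ as follows.

- Include every index of type $(j',l')$ with $j'\le j$ and $l'\le l$.
- If $l<L$, include each index of type $(j,l+1)$ independently with probability $\beta-jw_{\le l}/w_{l+1}\in[0,\beta]$.

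The second group of indices conceals the first. Let $\mathcal G_t$ reveal the indices whose type has first coordinate at most $t$, together with their types. This determines $\nu_1,\dots,\nu_t$.

**Hiding.** Condition on $\mathcal G_t$, and fix $j>t$ and a level $l<L$. The revealed indices that belong to $z$ are the same for all $j>t$. The unrevealed indices have i.i.d. types, and hence i.i.d. inclusion probabilities $Q_i$. Their mean is
$$m=\frac{(j-t)w_{\le l}+\beta w_{l+1}-jw_{\le l}}{n-t}=\frac{\beta w_{l+1}-tw_{\le l}}{n-t},$$
which does not depend on $j$. By (8), we have $\beta w_{l+1}/(2(n-t))\le m\le1/2$, and
$$\mathbb EQ_i^2\le\frac{2\beta^2w_{l+1}}{n-t}\le4\beta m .$$
So $\chi=\mathrm{Var}(Q_i)/(m(1-m))$ is at most $8\beta<1$.

View $g$ as a function of the unrevealed coordinates. Expand it in the orthonormal Fourier basis of the product Bernoulli$(m)$ measure. Given the types, its mean at level $l$ is
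$$\sum_S\hat g(S)\prod_{i\in S}\frac{Q_i-m}{\sqrt{m(1-m)}} .$$
Over the random types, this has expectation $\hat g(\emptyset)$, which does not depend on $j$. Its variance is $\sum_{S\ne\emptyset}\hat g(S)^2\chi^{|S|}\le\chi/4\le2\beta$. Level $L$ has probability $b^{1-L}\le\gamma/2$. The left side of (6) is therefore at most $2\sqrt{2\beta}+\gamma/2=\gamma$.

**Disagreement coefficient.** Fix the types and a mixture $\sum_j\alpha_j\nu_j$, and write $\alpha_{\ge j}$ for the tail sums. First take the target to be $f^{\rm all}$. An index of type $(j',l')$ belongs to $z$ with probability at least $\alpha_{\ge j'}b^{1-l'}$. Hence every index in a draw from $\nu_j$ at level $l$ has error probability at least $\alpha_{\ge j}b^{-l}$.

Such a draw lies in the union in Assumption 3 only if $\alpha_{\ge j}\le rb^l$. The values of $j$ with this property have total weight at most $rb^l$, and level $l$ has probability at most $b^{1-l}$. Summing over levels bounds the mass of the union by $bLr$.

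Next let $f^\dagger=f_i$ for an index $i$ of type $(n,1)$. It forbids the risky action on every draw from $\nu_n$, and on no draw from an earlier $\nu_j$. Around this target, the same calculation restricted to $j<n$ bounds the contribution of those components by $bLr$.

On draws from $\nu_n$, all candidates whose type has second coordinate $1$ agree with $f^\dagger$. Every other candidate, including $f^{\rm all}$, disagrees with it with probability at least $(1-1/b)(1-\beta)\ge1/4$. So this component contributes only when $\alpha_n\le4r$. Both coefficients are thus at most $bL+4$.

**Parameters.** Let $C$ denote universal constants. Since $n\le\kappa(K,\theta)^c$ and $\theta\ge64$, we have $\ln n\le2c\sqrt{\ln K\ln\theta}$. Also $L\le2+C\ln n/\ln\theta$. Using $\ln K\le\theta$, we get $L\le2+Cc\sqrt\theta$. Hence $bL+4\le\theta$ when $c$ is small enough.

An index of type $(n,1)$ exists with probability at least $0.99$ provided $K\ge5n/w_1$. Using $\theta\le K$,
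$$\ln(5n/w_1)\le CL\ln n\le C(c+c^2)\ln K,$$
which is at most $\ln K$ when $c$ is small enough. Lemma 5 with $\eta=1/n$ now proves (c). $\blacksquare$
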